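# Short proofs of unbiasedness and privacy for the zero-inflated Laplace mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Lu, Chen and Qiu (2025): their doubly random corrected loss (DRCL) is unbiased for data released with zero-inflated symmetric multivariate Laplace (ZIL) noise. The proof multiplies two characteristic functions and conditions on one coin flip. It neither differentiates nor approximates the loss, and it covers every Borel loss that is integrable under the released data. Consistency and asymptotic normality follow under the original M-estimation conditions, together with an exact formula for the added variance. The same product of characteristic functions proves the privacy guarantee for bounded data. We also rederive the large-dimension limit of the trade-off function and reduce its $(\varepsilon,\delta)$ profile to a single exponential.

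**MSC.** Primary 62F12; secondary 68P27, 60E10.

**Keywords.** Differential privacy, M-estimation, corrected loss, self-decomposability, symmetric multivariate Laplace distribution.

## 1. Introduction

A data provider who publishes noisy records can serve many analysts with one release. Each analyst must then remove the bias that the noise introduces into the chosen loss function. The provider therefore needs a privacy guarantee, in the sense of Dwork et al. (2006) or Dong, Roth and Su (2022), and the analyst needs an unbiased correction.

Corrections for additive noise are usually analytic. Stefanski (1989) treated Gaussian noise and analytic functions. Wang, Stefanski and Zhu (2012) smoothed the quantile loss before correcting it. Calmon et al. (2025) used a second derivative to correct for Laplace noise. For recent extensions to other privacy mechanisms, see Hillebrand et al. (2026) and Du, Finley and Franguridi (2026).

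Lu, Chen and Qiu (2025), henceforth LCQ, found a correction that contains no derivatives. A record $X$ is released as $\tilde X^{(1)}=X+Z$, where $Z$ is zero with probability $\delta$ and is otherwise a multivariate Laplace vector. A smaller Laplace vector is then added to obtain $\tilde X^{(2)}$. Their Theorem 5.1, on which their theory of the DRCL estimator rests, states that

$$
\mathbb E\,\ell(X,\theta)=\delta^{-1}\,\mathbb E\,\ell(\tilde X^{(1)},\theta)+(1-\delta^{-1})\,\mathbb E\,\ell(\tilde X^{(2)},\theta). \tag{1.1}
$$

They derive (1.1) for twice differentiable losses by applying a second-order correction formula twice and eliminating the Laplacian. Their theorem extends it to integrable losses whose discontinuities are locally finite in number and carry no mass under $X$.

The aim of this paper is to prove (1.1) with no analysis of the loss. Writing $\mathcal L$ for the law of a random vector, we observe that

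$$
\mathcal L(\tilde X^{(1)})=\delta\,\mathcal L(X)+(1-\delta)\,\mathcal L(\tilde X^{(2)}). \tag{1.2}
$$

Integrating the loss against (1.2) gives (1.1). The correction formula, the passage from smooth to non-smooth losses, and the condition on discontinuities all become unnecessary.

The only input to (1.2) is a classical decomposition of the Laplace distribution, proved below in one line. This decomposition also gives the privacy guarantee of the mechanism. We therefore include short proofs of the three privacy theorems of LCQ (their Theorems 3.1–3.3) and of the asymptotic consequences of (1.1) (their Theorems 5.2 and 5.3). No result of LCQ is assumed. Our numbering and comparisons refer to the main text of their January 2025 preprint; its supplement and later versions were not available to us.

Section 2 fixes the privacy terminology. Section 3 gives the decomposition and the privacy results. Section 4 presents the main theorem, Section 5 derives the properties of the estimator, and Section 6 concludes. All proofs are in the supplementary material (SM) appended to the paper. The proof of the main theorem consists of Sections S.1 and S.4 alone.

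## 2. Background on Differential Privacy

A test $\phi$ of $P$ against $Q$ is a measurable function with values in $[0,1]$. Its errors are $\alpha_\phi=\mathbb E_P\phi$ and $\beta_\phi=1-\mathbb E_Q\phi$. The trade-off function is

$$
T(P,Q)(\alpha)=\inf\{\beta_\phi:\alpha_\phi\le\alpha\},\qquad \alpha\ge0 .
$$

It is nonincreasing and vanishes for $\alpha\ge1$.

**Definition 2.1.** A mechanism $\mathrm{Mech}$ is *$f$-DP* if $T(\mathrm{Mech}(\mathbf X),\mathrm{Mech}(\mathbf X'))\ge f$ whenever the datasets $\mathbf X,\mathbf X'$ differ in one record (Dong, Roth and Su, 2022). It is *$f$-ADP* if this holds whenever they differ in one coordinate of one record (LCQ).

The $(\varepsilon,\delta')$-DP condition is equivalent to $f_{\varepsilon,\delta'}$-DP (Wasserman and Zhou, 2010; Dong, Roth and Su, 2022), where

$$
f_{\varepsilon,\delta'}(\alpha)=\max\{0,\ 1-\delta'-e^{\varepsilon}\alpha,\ e^{-\varepsilon}(1-\delta'-\alpha)\}. \tag{2.1}
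$$

By definition, $(\varepsilon,\delta')$-ADP means $f_{\varepsilon,\delta'}$-ADP.

We will use the following form of post-processing. Suppose one observation is generated from another using independent randomness, in the same way under both hypotheses. Averaging over that randomness turns any test of the generated observation into a test of the original one with the same errors.

## 3. The ZIL Mechanism and its Privacy Guarantee

### 3.1. A Decomposition of the Symmetric Multivariate Laplace Distribution

Let $W\sim\mathrm{Exp}(1)$ and $N\sim N(0,I_d)$ be independent, and put $L=\sqrt W N$. The law of $\sigma L$ is the symmetric multivariate Laplace distribution $\mathcal{SL}_d(\sigma^2I_d)$. It has no atoms and is invariant under orthogonal maps. Conditioning on $W$ gives

$$
\mathbb E\,e^{it^\top L}=(1+\|t\|^2/2)^{-1}.
$$

For $\delta\in(0,1)$ and $\lambda>0$, the distribution $\mathrm{ZIL}(\delta,\lambda^2I_d)$ is the law of $\lambda BL$. Here $B\in\{0,1\}$ is independent of $L$, and $\mathbb P(B=0)=\delta$.

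**Lemma 3.1.** *Let $0<a\le1$. Let $L,L'\sim\mathcal{SL}_d(I_d)$ and $B_a\in\{0,1\}$ be independent, with $\mathbb P(B_a=0)=a^2$. Then $B_aL+aL'\sim\mathcal{SL}_d(I_d)$.*

This is the self-decomposability of the Laplace distribution, and it is not new. It underlies the exponential and Laplace autoregressions of Gaver and Lewis (1980) and Dewald and Lewis (1985); see also Kotz, Kozubowski and Podgórski (2001). Koufogiannis, Han and Pappas (2015) used its scalar form for gradual private release. LCQ note the case $a=\sqrt\delta$ in their Section 4.1.

### 3.2. Privacy Guarantee

The ZIL mechanism releases $\{X_i+Z_i\}_{i=1}^n$, where the $Z_i$ are i.i.d. $\mathrm{ZIL}(\delta,\lambda^2I_d)$ and independent of the data. Let $e_1$ be the first coordinate vector, and for $c>0$ define

$$
T_{d,c}=T\big(\mathcal L(L),\mathcal L(L+ce_1)\big),\qquad
T_{d,c,\delta}(\alpha)=(1-\delta)\,T_{d,c}\Big(\frac{\alpha}{1-\delta}\Big).
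$$

**Theorem 3.1.** *Suppose two datasets differ in one record, with values $x\ne x'$ satisfying $\|x-x'\|\le c\lambda$. The trade-off function between their ZIL releases is at least $T_{d,c,\delta}$, with equality if $\|x-x'\|=c\lambda$.*

*In particular, suppose the records lie in a bounded set $\mathcal X\subset\mathbb R^d$ of positive diameter, with coordinate ranges $\mathcal X_j$. Then the mechanism is $T_{d,c_I,\delta}$-DP and $T_{d,c_A,\delta}$-ADP, where $c_I=\operatorname{diam}(\mathcal X)/\lambda$ and $c_A=\max_j\operatorname{diam}(\mathcal X_j)/\lambda$.*

The reason is that Lemma 3.1 converts a shift of length $c$ into any shorter shift while preserving the noise distribution. No comparison of densities is needed.

To obtain a bound free of $d$, LCQ reveal the variance $W$. The observation is then $(Y_1,W)$, and the hypotheses are

$$
H_0:\ Y_1=\sqrt W N_1\qquad\text{versus}\qquad H_1:\ Y_1=c+\sqrt W N_1. \tag{3.1}
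$$

Let $\beta_c$ be the trade-off function of (3.1), and put $\beta_{c,\delta}(\alpha)=(1-\delta)\beta_c\{\alpha/(1-\delta)\}$. For $\varepsilon\in\mathbb R$, set

$$
u=u(\varepsilon)=\frac{\sqrt{\varepsilon^2+2c^2}+\varepsilon}{2},\qquad
v=v(\varepsilon)=\frac{\sqrt{\varepsilon^2+2c^2}-\varepsilon}{2}.
$$

These positive numbers satisfy $u-v=\varepsilon$ and $uv=c^2/2$. Replacing $\varepsilon$ by $-\varepsilon$ exchanges them.

**Proposition 3.1.** *For $c>0$, the function $\beta_c$ is continuous on $[0,1]$, with $\beta_c(0)=1$ and $\beta_c(1)=0$. Its graph over $(0,1)$ consists of the points*

$$
(\alpha_\varepsilon,b_\varepsilon)=\Big(\frac{v\,e^{-u}}{u+v},\ \frac{u\,e^{-v}}{u+v}\Big),\qquad\varepsilon\in\mathbb R .
$$

*Moreover, for $\alpha\ge0$,*

$$
\beta_c(\alpha)=\sup_{\varepsilon\in\mathbb R}\ e^{-v}(1-e^{u}\alpha)_+ . \tag{3.2}
$$

**Theorem 3.2.** *Fix $c>0$ and $\delta\in(0,1)$. For every $d\ge1$, we have $T_{d,c}\ge\beta_c$ and $T_{d,c,\delta}\ge\beta_{c,\delta}$. As $d\to\infty$, both $T_{d,c}\to\beta_c$ and $T_{d,c,\delta}\to\beta_{c,\delta}$ uniformly on $[0,1]$.*

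LCQ motivate this limit by noting that the last $d-1$ coordinates estimate $W$. Our proof follows their idea and inserts that estimate directly into the optimal test for (3.1).

**Theorem 3.3.** *Fix $c>0$ and $\delta\in[0,1)$, with $\beta_{c,0}=\beta_c$. A mechanism is $\beta_{c,\delta}$-DP if and only if it is $(\varepsilon,\tilde\delta_{c,\delta}(\varepsilon))$-DP for every $\varepsilon\ge0$, where*

$$
\tilde\delta_{c,\delta}(\varepsilon)=1-(1-\delta)\exp\Big\{\frac{\varepsilon-\sqrt{\varepsilon^2+2c^2}}{2}\Big\}. \tag{3.3}
$$

*The same equivalence holds for ADP.*

The SM checks that (3.3) equals the longer expression of LCQ. Reading a privacy profile from the errors of likelihood ratio tests is standard (Balle and Wang, 2018; Dong, Roth and Su, 2022).

The form (3.3) makes calibration explicit. For a target $(\varepsilon',\delta')$ with $\varepsilon'\ge0$ and $\delta<\delta'<1$, the solution of $\tilde\delta_{c,\delta}(\varepsilon')=\delta'$ is

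$$
c=\sqrt{2\eta(\eta+\varepsilon')},\qquad \eta=\log\frac{1-\delta}{1-\delta'} .
$$

For $(\varepsilon',\delta',\delta)=(0.8,0.17,0.05)$ this gives $c\approx0.503$, in agreement with the value $0.5$ reported by LCQ.

## 4. Differentially Private M-Estimation

### 4.1. Unbiasedness of the Corrected Loss

Fix $\delta\in(0,1)$ and $\lambda>0$, and let $X$ have any distribution on $\mathbb R^d$. Take $Z\sim\mathrm{ZIL}(\delta,\lambda^2I_d)$ and $S\sim\mathcal{SL}_d(\delta\lambda^2I_d)$, with $X,Z,S$ independent. Put

$$
\tilde X^{(1)}=X+Z,\qquad \tilde X^{(2)}=X+Z+S .
$$

Adding $S$ is post-processing, so releasing the pair has the same privacy guarantee as releasing $\tilde X^{(1)}$. The DRCL associated with a loss $\ell$ is

$$
\ell^{\mathrm{DR}}(y_1,y_2,\theta)=\delta^{-1}\ell(y_1,\theta)+(1-\delta^{-1})\,\ell(y_2,\theta).
$$

**Theorem 4.1 (main theorem).** *Let $g:\mathbb R^d\to\mathbb R$ be Borel with $\mathbb E|g(\tilde X^{(1)})|<\infty$. Then $g(X)$ and $g(\tilde X^{(2)})$ are integrable, and*

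$$
\mathbb E\,g(X)=\delta^{-1}\,\mathbb E\,g(\tilde X^{(1)})+(1-\delta^{-1})\,\mathbb E\,g(\tilde X^{(2)}).
$$

*In particular, $\mathbb E\,\ell^{\mathrm{DR}}(\tilde X^{(1)},\tilde X^{(2)},\theta)=\mathbb E\,\ell(X,\theta)$ whenever $\ell(\cdot,\theta)$ satisfies these two assumptions.*

With probability $\delta$, the first release is the record itself. Otherwise it is the record plus a full Laplace vector, which by Lemma 3.1 is distributed as the second release. This is (1.2).

Theorem 4.1 contains Theorem 5.1 of LCQ. It keeps one of their three integrability assumptions and drops their condition on discontinuities. For example, it applies to indicators of half-spaces, which that condition excludes when $d\ge2$.

### 4.2. Connection to Randomized Response

Identity (1.2) shows that the DRCL is a correction of the kind introduced by Warner (1965): subtract the contribution of the false responses, then divide by the probability of a true one. Kormos and van der Vaart (2026) use this inversion on general sample spaces. Their mechanism returns either the record or a draw from a fixed known distribution.

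Under the ZIL mechanism, the distribution of a false response is centered at the unknown record. The analyst cannot compute expectations under it, but adding $S$ produces a draw from it. Adding further noise and extrapolating also recalls the simulation-extrapolation method of Cook and Stefanski (1994). Here linear extrapolation from two noise levels is exact.

## 5. Properties of the Corrected M-Estimator

Let $(\tilde X_i^{(1)},\tilde X_i^{(2)})$, $i=1,\dots,n$, be independent copies of the released pair. Write $M(\theta)=\mathbb E\,\ell(X,\theta)$ for $\theta\in\Theta\subset\mathbb R^p$, and let $\theta_0$ minimize $M$. The DRCL estimator $\hat\theta_n$ is a measurable minimizer over $\Theta$ of

$$
M_n(\theta)=n^{-1}\sum_{i=1}^n\ell^{\mathrm{DR}}(\tilde X_i^{(1)},\tilde X_i^{(2)},\theta).
$$

Condition 1 below weakens the first condition of LCQ. Conditions 2 and 3 are theirs.

**Condition 1.** For each $\theta\in\Theta$, the function $\ell(\cdot,\theta)$ is Borel and $\mathbb E|\ell(\tilde X^{(1)},\theta)|<\infty$.

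**Condition 2.**
(i) The set $\Theta$ is compact, $\theta_0$ lies in its interior, and $\ell(x,\cdot)$ is continuous for every $x$.
(ii) For $k=1,2$, $\sup_{\theta\in\Theta}|n^{-1}\sum_i\ell(\tilde X_i^{(k)},\theta)-\mathbb E\,\ell(\tilde X^{(k)},\theta)|\to0$ in probability.
(iii) For every $r>0$, $\inf_{\|\theta-\theta_0\|\ge r}M(\theta)>M(\theta_0)$.

**Condition 3.**
(i) For $k=1,2$, the map $\ell(\tilde X^{(k)},\cdot)$ is almost surely differentiable at $\theta_0$. In a neighborhood of $\theta_0$, $|\ell(x,\theta_1)-\ell(x,\theta_2)|\le\dot\ell(x)\|\theta_1-\theta_2\|$, where $\mathbb E\,\dot\ell(\tilde X^{(k)})^2<\infty$ for $k=1,2$.
(ii) The function $M$ has a second-order Taylor expansion at $\theta_0$ with a nonsingular symmetric second derivative matrix $V$.

Write $s(x)=\nabla_\theta\ell(x,\theta_0)$ and $s^{\mathrm{DR}}=\delta^{-1}s(\tilde X^{(1)})+(1-\delta^{-1})s(\tilde X^{(2)})$.

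**Theorem 5.1.** *Under Conditions 1 and 2, $\hat\theta_n\to\theta_0$ in probability. If Condition 3 also holds, then*

$$
\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,V^{-1}AV^{-1}),\qquad A=\mathbb E\,s^{\mathrm{DR}}(s^{\mathrm{DR}})^\top .
$$

Given Theorem 4.1, these are the usual M-estimation conclusions. For normality we cite the textbook theorem that is also used for noiseless data. Applying Theorem 4.1 to products of score coordinates identifies the loss of efficiency.

**Corollary 5.1.** *Under Condition 3(i), with $G=s(\tilde X^{(1)})-s(\tilde X^{(2)})$,*

$$
A=\mathbb E\,s(X)s(X)^\top+\frac{1-\delta}{\delta^2}\,\mathbb E\,GG^\top .
$$

The last term is positive semidefinite. This gives the matrix inequality in Corollary 5.1 of LCQ without any continuity assumption on $s$.

## 6. Discussion

Lemma 3.1 supports both sides of the procedure. With $a=\sqrt\delta$, it makes the corrected loss unbiased. With $a=\|x-x'\|/(c\lambda)$, it reduces every pair of neighboring datasets to one testing problem.

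The unbiasedness argument uses very little about the Laplace distribution. Let $S,S_1,S_2,\dots$ be i.i.d. with any distribution. Let $K$ be independent of them, with $\mathbb P(K=k)=\delta(1-\delta)^k$ for $k\ge0$, and put $Z=S_1+\dots+S_K$. Given $K\ge1$, this sum has the unconditional law of $Z+S$, so (1.2) holds again. The privacy of such noise would need its own analysis. We have not revisited the additional estimators that LCQ propose for smooth losses.

## Supplementary Material: Proofs

### S.1. Proof of Lemma 3.1

With $q=\|t\|^2/2$, the characteristic function of $B_aL+aL'$ is

$$
\Big(a^2+\frac{1-a^2}{1+q}\Big)\frac1{1+a^2q}=\frac1{1+q}.\qquad\blacksquare
$$

### S.2. Proof of Theorem 3.1

Let $i$ be the index of the changed record, and put $a=\|x'-x\|/(c\lambda)\in(0,1]$. Choose an orthogonal matrix $R$ with $x'-x=a\lambda c\,Re_1$.

Let $Y$ be distributed as $L'$ under the null and as $L'+ce_1$ under the alternative. Draw $B_a$ and $L$ independently of $Y$, as in Lemma 3.1, and set

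$$
U=x+\lambda R\,(B_aL+aY).
$$

By the lemma and orthogonal invariance, $U$ has the law of $x+\lambda L$ under the null and of $x'+\lambda L$ under the alternative.

Let $\phi$ be a test of the released dataset. Put $U$ in position $i$ and generate the other released records independently; their law is the same for both datasets. Let $\psi(Y)$ be the conditional expectation of $\phi$ on this dataset given $Y$. Then $\psi$ has the errors that $\phi$ has conditionally on record $i$ being perturbed. That event has probability $1-\delta$, so

$$
\alpha_\phi\ge(1-\delta)\alpha_\psi,\qquad\beta_\phi\ge(1-\delta)\beta_\psi .
$$

If $\alpha_\phi\le\alpha$, then $\alpha_\psi\le\alpha/(1-\delta)$, and hence $\beta_\phi\ge T_{d,c,\delta}(\alpha)$.

For equality when $a=1$, start with any test $\psi$ of $Y$. Apply it to $R^\top(y-x)/\lambda$, where $y$ is the $i$th released record, except that we accept at $y=x$ and reject at $y=x'$. Since $L$ has no atoms, the resulting errors are $(1-\delta)\alpha_\psi$ and $(1-\delta)\beta_\psi$. Taking the infimum over $\psi$ gives the reverse inequality.

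Finally, changing a record moves it by at most $\operatorname{diam}(\mathcal X)$, and changing only its $j$th coordinate moves it by at most $\operatorname{diam}(\mathcal X_j)$. $\blacksquare$

### S.3. Proofs of Proposition 3.1 and Theorems 3.2 and 3.3

**Proof of Proposition 3.1.** The log likelihood ratio in (3.1) is $\Lambda=(cY_1-c^2/2)/W$. Consider the test

$$
\phi_\varepsilon=\mathbf 1\{\Lambda>\varepsilon\}=\mathbf 1\{cY_1-\varepsilon W>uv\}.
$$

Put $D=c\sqrt WN_1-\varepsilon W$. The statistic $cY_1-\varepsilon W$ equals $D$ under $H_0$ and $D+2uv$ under $H_1$. Conditioning on $W$ gives

$$
\mathbb E\,e^{itD}=\frac1{1+i\varepsilon t+c^2t^2/2}=\frac1{(1-ivt)(1+iut)} .
$$

Thus $D$ has the law of $vE_1-uE_2$, with $E_1,E_2$ independent $\mathrm{Exp}(1)$ variables. This is the familiar representation of an asymmetric Laplace variable (Kotz, Kozubowski and Podgórski, 2001). The two errors of $\phi_\varepsilon$ are therefore

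$$
\mathbb P(D>uv)=\mathbb E\,e^{-u-uE_2/v}=\alpha_\varepsilon,\qquad
\mathbb P(D\le-uv)=\mathbb E\,e^{-v-vE_1/u}=b_\varepsilon .
$$

Let $p_0,p_1$ be the densities under $H_0,H_1$. The test $\phi_\varepsilon$ rejects exactly where $e^up_0<e^vp_1$, so it minimizes $e^u\phi p_0+e^v(1-\phi)p_1$ pointwise. Every test $\phi$ consequently satisfies

$$
e^u\alpha_\phi+e^v\beta_\phi\ \ge\ e^u\alpha_\varepsilon+e^vb_\varepsilon=1. \tag{S.1}
$$

Hence $\beta_c(\alpha)\ge e^{-v}(1-e^u\alpha)_+$ for all $\alpha$, with equality at $\alpha=\alpha_\varepsilon$, where the common value is $b_\varepsilon$.

As $\varepsilon$ increases through $\mathbb R$, $u$ increases from $0$ to $\infty$ and $v$ decreases from $\infty$ to $0$. So $\alpha_\varepsilon$ decreases strictly and continuously from $1$ to $0$, while $b_\varepsilon$ increases continuously from $0$ to $1$. This proves the parametrization, continuity and (3.2) on $(0,1)$.

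Since $\beta_c$ is monotone and lies in $[0,1]$, it is also continuous at the endpoints, with values $1$ and $0$. The right side of (3.2) equals $1$ at $\alpha=0$ and vanishes for $\alpha\ge1$, as required. $\blacksquare$

**Proof of Theorem 3.2.** From $(Y_1,W)$, generate $Y_j=\sqrt WN_j$ for $j\ge2$ using fresh standard normal variables. Then $(Y_1,\dots,Y_d)$ is distributed as $L$ under $H_0$ and as $L+ce_1$ under $H_1$. Post-processing gives $T_{d,c}\ge\beta_c$.

Under either hypothesis, $\hat W_d=(d-1)^{-1}\sum_{j=2}^dY_j^2\to W$ almost surely. Since $D$ has no atoms, the tests $\mathbf 1\{cY_1-\varepsilon\hat W_d>uv\}$ converge almost surely to $\phi_\varepsilon$. Their errors therefore converge to $(\alpha_\varepsilon,b_\varepsilon)$. For $0<\alpha<1$ and any $\varepsilon$ with $\alpha_\varepsilon<\alpha$, it follows that

$$
\limsup_{d\to\infty}T_{d,c}(\alpha)\le b_\varepsilon=\beta_c(\alpha_\varepsilon).
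$$

Letting $\alpha_\varepsilon\uparrow\alpha$ proves pointwise convergence on $(0,1)$. At the endpoints, $T_{d,c}(0)=1$ by the lower bound, and $T_{d,c}(1)=0$.

Monotone functions that converge pointwise to a continuous function on $[0,1]$ converge uniformly, by comparison on a finite grid. Rescaling both axes by $1-\delta$ gives the assertions for $T_{d,c,\delta}$. $\blacksquare$

**Proof of Theorem 3.3.** By (3.2),

$$
\beta_{c,\delta}(\alpha)=\sup_{\varepsilon\in\mathbb R}e^{-v}(1-\delta-e^u\alpha)_+ .
$$

Fix $\varepsilon\ge0$ and put $\delta'=1-(1-\delta)e^{-v(\varepsilon)}$, which is (3.3). The terms indexed by $\varepsilon$ and $-\varepsilon$ are the positive parts of $1-\delta'-e^\varepsilon\alpha$ and $e^{-\varepsilon}(1-\delta'-\alpha)$. Their maximum is $f_{\varepsilon,\delta'}(\alpha)$ by (2.1). Thus

$$
\beta_{c,\delta}=\sup_{\varepsilon\ge0}f_{\varepsilon,\tilde\delta_{c,\delta}(\varepsilon)},
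$$

which proves the equivalence for both notions of neighboring datasets. $\blacksquare$

**Agreement with the formulas of LCQ.** Their function $F_c$ is the null distribution function of $\Lambda$, so $F_c(\varepsilon)=1-\alpha_\varepsilon$. Conditioning on $W$ under $H_1$ gives

$$
b_\varepsilon=\int_0^\infty\Phi\Big(\frac{\varepsilon\sqrt w}{c}-\frac{c}{2\sqrt w}\Big)e^{-w}\,dw,
$$

where $\Phi$ is the standard normal distribution function. This is their integral for $\beta_c(\alpha_\varepsilon)$.

Their profile is $1-(1-\delta)\{1-\delta_c(\varepsilon)\}$, where

$$
\delta_c(\varepsilon)=1-e^\varepsilon\{1-F_c(\varepsilon)\}-(1+2/h^2)^{-1}e^{-c/h},\qquad h=\frac{\varepsilon}{c}+\sqrt{2+\frac{\varepsilon^2}{c^2}} .
$$

Since $h=2u/c$, we have $2/h^2=v/u$ and $c/h=v$. Thus $\delta_c(\varepsilon)=1-e^\varepsilon\alpha_\varepsilon-b_\varepsilon$, which equals $1-e^{-v}$ by the equality in (S.1).

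### S.4. Proof of Theorem 4.1

Write $Z=\lambda BL$ and $S=\lambda\sqrt\delta\,L'$. Lemma 3.1 with $a=\sqrt\delta$ shows that $Z+S$ has the law of $\lambda L$. For Borel $g\ge0$, conditioning on $B$ gives

$$
\mathbb E\,g(\tilde X^{(1)})=\delta\,\mathbb E\,g(X)+(1-\delta)\,\mathbb E\,g(X+\lambda L)
=\delta\,\mathbb E\,g(X)+(1-\delta)\,\mathbb E\,g(\tilde X^{(2)}).
$$

For general $g$, apply this to its positive and negative parts. The left sides are finite, so every term is finite. Subtract the two identities and solve for $\mathbb E\,g(X)$. $\blacksquare$

### S.5. Proofs of Theorem 5.1 and Corollary 5.1

**Proof of Theorem 5.1.** By Theorem 4.1, $M_n-M$ is a fixed linear combination of the two centered averages in Condition 2(ii). Therefore

$$
0\le M(\hat\theta_n)-M(\theta_0)\le2\sup_{\theta\in\Theta}|M_n(\theta)-M(\theta)|\to0
$$

in probability. Condition 2(iii) gives consistency.

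For normality we use Theorem 5.23 of van der Vaart (1998), stated here for minimization.

> Let $m_\theta$ be measurable functions indexed by an open subset of $\mathbb R^p$, and let the observations be i.i.d. with law $P$. Suppose that $\theta\mapsto m_\theta(y)$ is differentiable at $\theta_0$ for $P$-almost every $y$, and is Lipschitz in a fixed neighborhood of $\theta_0$ with a constant $\dot m(y)\in L^2(P)$. Suppose that $\theta\mapsto Pm_\theta$ has a second-order Taylor expansion at its minimizer $\theta_0$, with a nonsingular symmetric second derivative matrix $V$. If $\hat\theta_n$ is consistent and minimizes the sample mean of $m_\theta$ up to $o_P(n^{-1})$, then $\sqrt n(\hat\theta_n-\theta_0)$ is asymptotically normal with mean zero and covariance $V^{-1}P(\nabla m_{\theta_0}\nabla m_{\theta_0}^\top)V^{-1}$.

Apply this to $m_\theta(y_1,y_2)=\ell^{\mathrm{DR}}(y_1,y_2,\theta)$ on the interior of $\Theta$, which contains $\hat\theta_n$ with probability tending to one. Condition 3(i) gives differentiability and the Lipschitz constant $\delta^{-1}\{\dot\ell(y_1)+\dot\ell(y_2)\}$. Theorem 4.1 gives $Pm_\theta=M(\theta)$, so Condition 3(ii) supplies the Taylor expansion. $\blacksquare$

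**Proof of Corollary 5.1.** By (1.2), the gradient $s(X)$ exists almost surely. Set $s=0$ wherever the gradient does not exist. Since $\|s\|\le\dot\ell$, Theorem 4.1 applies to every entry of $ss^\top$. For vectors $y,z$ and real $k$,

$$
\{ky+(1-k)z\}\{ky+(1-k)z\}^\top=k\,yy^\top+(1-k)\,zz^\top+k(k-1)(y-z)(y-z)^\top .
$$

Take $k=\delta^{-1}$, $y=s(\tilde X^{(1)})$ and $z=s(\tilde X^{(2)})$, and take expectations. By Theorem 4.1, the first two terms on the right contribute $\mathbb E\,s(X)s(X)^\top$. The coefficient of the last term is $(1-\delta)/\delta^2$. $\blacksquare$

## References

Balle, B. and Wang, Y.-X. (2018). Improving the Gaussian mechanism for differential privacy: analytical calibration and optimal denoising. arXiv:1805.06530.

Calmon, F., Du, E., Dwork, C., Finley, B. and Franguridi, G. (2025). Debiasing functions of private statistics in postprocessing. arXiv:2502.13314.

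Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.* **89** 1314–1328.

Dewald, L. S. and Lewis, P. A. W. (1985). A new Laplace second-order autoregressive time-series model: NLAR(2). *IEEE Trans. Inform. Theory* **31** 645–651.

Dong, J., Roth, A. and Su, W. J. (2022). Gaussian differential privacy. *J. R. Stat. Soc. Ser. B* **84** 3–37.

Du, E., Finley, B. and Franguridi, G. (2026). Debiasing functions of multiple private statistics in postprocessing. arXiv:2612.07928.

Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography* 265–284. Springer.

Gaver, D. P. and Lewis, P. A. W. (1980). First-order autoregressive gamma sequences and point processes. *Adv. Appl. Probab.* **12** 727–745.

Hillebrand, Q., Imola, J., Pagh, R. and Sejer, S. (2026). Privacy by postprocessing the discrete Laplace mechanism. arXiv:2605.06502.

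Kormos, M. and van der Vaart, A. (2026). Private rate-double-robust inference. arXiv:2606.20427.

Kotz, S., Kozubowski, T. J. and Podgórski, K. (2001). *The Laplace Distribution and Generalizations*. Birkhäuser.

Koufogiannis, F., Han, S. and Pappas, G. J. (2015). Gradual release of sensitive data under differential privacy. arXiv:1504.00429.

Lu, Q., Chen, S. X. and Qiu, Y. (2025). Versatile differentially private learning for general loss functions. arXiv:2501.15127.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* **18** 4335–4358.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, H. J., Stefanski, L. A. and Zhu, Z. (2012). Corrected-loss estimation for quantile regression with covariate measurement errors. *Biometrika* **99** 405–421.

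Warner, S. L. (1965). Randomized response: a survey technique for eliminating evasive answer bias. *J. Amer. Statist. Assoc.* **60** 63–69.

Wasserman, L. and Zhou, S. (2010). A statistical framework for differential privacy. *J. Amer. Statist. Assoc.* **105** 375–389.
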